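# Dimension reduction with the expectation of conditional difference: a short proof for one index and a counterexample for several

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short proof that the dimension reduction estimator of Sheng and Yuan (2023) is $\sqrt n$-consistent and asymptotically normal, up to sign and with a corrected covariance, when the structural dimension is $d=1$. We assume a categorical response (or fixed slices), their independence condition, finite fourth moments and an atomless index. This covers every case of their limit theorem, whose nonsingularity assumption forces $d=1$. The proof also applies to $d\ge2$ if the central subspace is the unique, nondegenerate maximizer of the population criterion. That property is not automatic: their identification and consistency claims are false whenever $2\le d<p$, where $p$ is the number of predictors, even for Gaussian predictors.

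**KEYWORDS** Asymptotic normality; central subspace; expectation of conditional difference; sufficient dimension reduction

## 1. Introduction

Nonparametric regression deteriorates quickly as predictors are added. Sufficient dimension reduction responds by replacing the predictor $\mathbf X$ with a few linear combinations that carry all its information about the response $Y$. Their coefficient vectors span the central subspace (CS; Cook, 1996).

Inverse methods estimate the CS from moments of $\mathbf X$ given $Y$ (Cook & Weisberg, 1991; Li, 1991), and forward methods smooth the regression of $Y$ on $\mathbf X$ (Xia et al., 2002). Another approach maximizes a measure of dependence, such as distance covariance (Sheng & Yin, 2013, 2016) or the Hilbert–Schmidt criterion (Zhang & Yin, 2015). Sheng and Yuan (2023), henceforth SY, use the measure of Yin and Yuan (2020). They assert that the population maximizer spans the CS [SY, Propositions 2.1 and 2.2], that the sample maximizer is consistent [SY, Proposition 2.3], and, as their main theorem, that it is asymptotically normal [SY, Proposition 2.4].

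We reprove the main theorem from one expansion of the criterion, by completing a square. The proof needs no Lagrange multipliers, second or third sample derivatives, truncation or chaining. As in SY, it assumes an independence condition, fixed slices, fourth moments and an atomless index. It covers all of $d=1$, the only dimension in which SY's hypotheses can hold, and it corrects one term of their covariance. For $d\ge2$ it assumes in addition a unique, nondegenerate population maximum at the CS. We prove the other three assertions for $d=1$. **For $d\ge2$ those three assertions are false, so they cannot be proved as stated.**

The ingredients have precedents. Completing the square in a U-process expansion follows Sherman (1993). Our remainder bound combines the contraction argument of Ledoux and Talagrand (1991), in the vector form of Maurer (2016), with the quadratic offset of Liang et al. (2015). Single-index identification is due to Sheng and Yin (2013) in the case of distance covariance. On the negative side, Janson (2019, Example 6.10) showed that projection can increase distance covariance, and Liu and Ruan (2024) showed that maximizing kernel dependence can miss relevant features. Our counterexample has Gaussian predictors and persists when $d$ is known.

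Section 2 states the results, Section 3 gives the counterexamples and Section 4 concludes. The proofs are in the appendices.

## 2. Methodology

### 2.1. The measure

Write $|\cdot|$ for the Euclidean or Frobenius norm, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $f$ for characteristic functions. On random variables, primes denote independent copies. For an integrable $Z\in\mathbb R^k$, let
$$\mathcal C^2(Z|Y)=\int E|f_{Z|Y}(t)-f_Z(t)|^2\,w_k(t)\,dt,\qquad w_k(t)=\frac{\Gamma((k+1)/2)}{\pi^{(k+1)/2}|t|^{k+1}}. \tag{1}$$
This vanishes exactly when $Z$ and $Y$ are independent. The identity $\int(1-\cos t^\top x)w_k(t)\,dt=|x|$ (Székely et al., 2007, Lemma 1) gives
$$\mathcal C^2(Z|Y)=E|Z-Z'|-E|Z_Y-Z_Y'|, \tag{2}$$
where $Z_Y,Z_Y'$ are independent draws from the law of $Z$ given $Y$. Thus the measure is homogeneous of degree one in $Z$ and invariant under isometric embeddings.

### 2.2. The central subspace

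The CS is the smallest subspace $\mathcal S(\beta)=\operatorname{span}(\beta)$ such that $Y\perp\!\!\!\perp\mathbf X\mid\beta^\top\mathbf X$. We assume throughout that it exists with dimension $d\ge1$, and that $\mathbf X\in\mathbb R^p$ has a nonsingular covariance matrix $\Sigma$. Choose a basis $\eta$ of the CS and a matrix $\eta_0$ with $(\eta,\eta_0)^\top\Sigma(\eta,\eta_0)=I_p$, and put
$$U=\eta^\top(\mathbf X-E\mathbf X),\qquad W=\eta_0^\top(\mathbf X-E\mathbf X).$$
SY's condition $P_{\eta(\Sigma)}^\top\mathbf X\perp\!\!\!\perp Q_{\eta(\Sigma)}^\top\mathbf X$ says that $U\perp\!\!\!\perp W$. Since $Y\perp\!\!\!\perp W\mid U$, it is equivalent to
$$W\perp\!\!\!\perp(U,Y). \tag{I}$$
It always holds for Gaussian $\mathbf X$.

### 2.3. The population criterion

Let $F(\beta)=\mathcal C^2(\beta^\top\mathbf X|Y)$. Call a $p\times k$ matrix $\beta$ *normalized* if $\beta^\top\Sigma\beta=I_k$.

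**Proposition 2.1.** *Assume* (I).

*(a) If $d=1$, then $F(\beta)<F(\eta)$ for every normalized $\beta$, with any number of columns, such that $\mathcal S(\beta)\ne\mathcal S(\eta)$.*

*(b) Let $d$ be arbitrary, and suppose that no nonzero $v$ in the CS has $v^\top\mathbf X\perp\!\!\!\perp Y$. For $j=1,\dots,d$, let $v_j$ maximize $F(v)$ subject to $v^\top\Sigma v=1$ and $v^\top\Sigma v_i=0$ for $i<j$. Then $v_1,\dots,v_d$ span the CS.*

**Proposition 2.2.** *For every $2\le d<p$ there is a model with $\mathbf X\sim N(0,I_p)$, binary $Y$ and a $d$-dimensional CS in which*
$$F(\eta)<F(\beta_2)<F(\beta_1).$$
*Here $\beta_1$ is a normalized $p\times(d-1)$ matrix with $\mathcal S(\beta_1)\subset\mathcal S(\eta)$, and $\beta_2$ is a normalized $p\times d$ matrix with $\mathcal S(\beta_2)\not\subseteq\mathcal S(\eta)$.*

Proposition 2.1(a) contains both of SY's population propositions for $d=1$. Part (b) is a substitute for general $d$, using successive extraction in the spirit of Yin et al. (2008). The matrices $\beta_1$ and $\beta_2$ contradict SY's Propositions 2.1 and 2.2, respectively. See Appendix A for the proofs.

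### 2.4. The estimator for a specified $d$

From now on $Y$ takes values $1,\dots,H$ with probabilities $q_y>0$. For a response cut into fixed slices, $Y$ is the slice label and the CS is that of the label. When $d=1$, slicing preserves the CS unless it makes the label independent of $\mathbf X$. Formula (2) becomes
$$F(\beta)=E\{\omega\,|\beta^\top(\mathbf X-\mathbf X')|\},\qquad \omega=1-1\{Y=Y'\}/q_Y .$$
For an i.i.d. sample with class sizes $n_y$ and sample covariance $\hat\Sigma$, SY's criterion is
$$F_n(\beta)=\frac1{n^2}\sum_{k,l}\Big(1-\frac{n\,1\{Y_k=Y_l\}}{n_{Y_k}}\Big)|\beta^\top(\mathbf X_k-\mathbf X_l)|. \tag{3}$$
Let $\eta_n$ be any measurable maximizer subject to $\beta^\top\hat\Sigma\beta=I_d$. Right multiplication by an orthogonal matrix produces another maximizer, so a version must be chosen. We take $\eta_nQ_n$, where the orthogonal matrix $Q_n$ makes $\eta^\top\Sigma\eta_nQ_n$ symmetric positive semidefinite. For $d=1$ this is a choice of sign.

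### 2.5. Theoretical properties

Say that the CS is *identified* if every maximizer of $F$ over normalized $p\times d$ matrices spans it. Under (I) this is automatic for $d=1$, by Proposition 2.1(a).

**Proposition 2.3.** *Almost surely, $\eta_n$ is eventually bounded and all its limit points maximize $F$ over normalized $p\times d$ matrices. If the CS is identified, then $\eta_nQ_n\to\eta$ almost surely. In the model of Proposition 2.2, almost surely no limit point spans the CS.*

To state the limit law, put $s(x)=x/|x|$ and $\Delta(t)=E|f_{U|Y}(t)-f_U(t)|^2$, and define
$$M=E\{\omega\,(U-U')s(U-U')^\top\},\qquad K=\int tt^\top\Delta(t)w_d(t)\,dt,$$
$$J=M+2K,\qquad \psi=2E\{\omega\,s(U-U')\mid U,Y\}-MU .$$
The matrices $M$ and $J$ are symmetric. For $d=1$ we have $M=F(\eta)>0$ and $K\in(0,\infty]$, and we set $J^{-1}=0$ if $K=\infty$.

**Proposition 2.4.** *Assume* (I)*, $E|\mathbf X|^4<\infty$, and that $U$ has no atoms. If $d\ge2$, assume also that the CS is identified, $K$ is finite and $J$ is nonsingular. Then*
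$$\eta_nQ_n-\eta=\frac1n\sum_{i=1}^n\Big\{\tfrac12\eta(I_d-U_iU_i^\top)+\eta_0W_i\psi_i^\top J^{-1}\Big\}+o_p(n^{-1/2}). \tag{4}$$
*Consequently $\sqrt n\operatorname{vec}(\eta_nQ_n-\eta)\xrightarrow{\mathcal D}N(0,\mathbf V)$, where*
$$\mathbf V=\tfrac14\operatorname{Var}\{\operatorname{vec}(\eta UU^\top)\}+\{J^{-1}E(\psi\psi^\top)J^{-1}\}\otimes(\Sigma^{-1}-\eta\eta^\top).$$

Proposition 2.3 is proved in Appendix B and Proposition 2.4 in Appendix C.

The hypotheses of [SY, Proposition 2.4] imply ours. Their Appendix C assumes (I). Their Assumption C.1 includes fourth moments, and its kernels divide by $|U-U'|$, so $U$ must have no atoms. Their Assumption C.2 requires a bordered matrix to be nonsingular. Its last $d^2$ columns have $I_{d^2}+I_{(d,d)}$ as a right factor, where $I_{(d,d)}$ is the vec-permutation matrix. This factor annihilates $\operatorname{vec}T$ for every antisymmetric $T$, so the assumption forces $d=1$. For $d\ge2$ we use its natural replacement: by (9) below, $-J$ represents the Hessian of $F$ on subspaces.

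SY's covariance needs one correction. For $d=1$, their Definition C.1 takes second derivatives away from the kink of $|\cdot|$, where they vanish. This replaces $J=M+2K$ by $M$, although $K>0$. The true Hessian of $F$ must be used instead.

## 3. Counterexamples

Fix $2\le d<p$. Let $\mathbf X$ have independent standardized coordinates with densities, the first $d$ being normal. Write $V=(X_1,\dots,X_{d-1})$ and $g(V)=\prod_{j<d}\sin X_j$. Define $Y\in\{-1,1\}$ by
$$E(Y|\mathbf X)=m(\mathbf X)=c\,g(V)h(X_d),$$
where $c>0$ and $0\le ch\le1$. In both examples below, $h$ is smooth near $1$ with $h(1)h'(1)\ne0$, and the density of $\mathbf X$ is positive at the points considered next.

A sufficient subspace must contain $\nabla m$ wherever $m$ is smooth and the density is positive. At $(\pi/2,\dots,\pi/2,1,0,\dots,0)$, with the $1$ in position $d$, the gradient is a nonzero multiple of $e_d$. Changing the $j$th coordinate to $0$, for $j<d$, makes it a nonzero multiple of $e_j$. Hence $\eta=(e_1,\dots,e_d)$ spans the CS, and (I) holds. Since $EY=0$, we have $f_{Z|Y}(t)-f_Z(t)=Y\,E(Ye^{it^\top Z})$, so
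$$\mathcal C^2(Z|Y)=\int|E(Ye^{it^\top Z})|^2w_k(t)\,dt. \tag{5}$$

**Example 3.1.** Take $\mathbf X\sim N(0,I_p)$, $c=1/2$ and
$$h(x)=1+\epsilon(1-\sqrt2\,e^{-x^2/2}),\qquad 0<\epsilon<1.$$
Weighting by $h$ spreads out the law of $X_d$. For small $\epsilon$, the criterion therefore increases when the relevant $X_d$ is replaced by the irrelevant $X_{d+1}$. Appendix A verifies this and so proves Proposition 2.2.

**Example 3.2.** Let $X_{d+1}$ be uniform on $[-\sqrt3,\sqrt3]$ and the other coordinates normal. Let $h$ be the ratio of this uniform density to the standard normal density, and $c=1/\sup h$. Then $E\{h(X_d)e^{i\tau X_d}\}=Ee^{i\tau X_{d+1}}$, so $E(Ye^{it^\top\mathbf X})$ is symmetric in $t_d$ and $t_{d+1}$. By (5), exchanging $X_d$ and $X_{d+1}$ preserves $\Sigma$, $d$ and the whole function $F$, but it changes the CS. Thus no rule based only on $(F,\Sigma,d)$ recovers the CS under (I) alone. Some extra hypothesis, such as that of Proposition 2.1(b), is necessary.

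## 4. Discussion

Two steps in SY's Appendix A explain the discrepancy. In the notation of their Lemma A.1, the equation $G_2(1,\lambda_1)=0$ gives $G_1(1/\lambda_1,1)=F(1,\lambda_1)$, whereas they take this value to be zero. Their proof of Proposition 2.2 rotates the columns of $\beta$ so that each lies in the CS or is orthogonal to it. This is impossible for $\beta=(e_1+e_{d+1})/\sqrt2$ in the models above.

For a balanced response $Y\in\{-1,1\}$, both $\mathcal C^2(Z|Y)$ and the squared distance covariance equal $-E(YY'|Z-Z'|)$. Our examples therefore also apply to the population criterion of Sheng and Yin (2016). We have not studied data-dependent slices or the limit law of the successive estimator.

## Appendix A. Proofs of Propositions 2.1 and 2.2

Write $(A;B)$ for the matrix with $A$ stacked above $B$. Both maximization problems are affine equivariant, so in all the appendices we take $\mathbf X=(U;W)$, $\Sigma=I_p$ and $\eta=(I_d;0)$.

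**Lemma A.1.** *Under* (I)*, for $A\in\mathbb R^{d\times k}$ and $B\in\mathbb R^{(p-d)\times k}$,*
$$F(A;B)=\int\Delta(At)\,|f_W(Bt)|^2w_k(t)\,dt\le F(A;0). \tag{6}$$
*The inequality is strict if $B\ne0$ and $F(A;0)>0$.*

**Proof.** By (I), the conditional and unconditional characteristic functions of $A^\top U+B^\top W$ share the factor $f_W(Bt)$. This gives the formula. With $\zeta=B^\top(W-W')$, it follows that
$$F(A;0)-F(A;B)=E\int\Delta(At)(1-\cos t^\top\zeta)\,w_k(t)\,dt.$$
If $B\ne0$, then $P(\zeta\ne0)>0$, and on that event $1-\cos t^\top\zeta>0$ for almost every $t$. ∎

**Proof of Proposition 2.1.** (a) Write $\beta=(a^\top;B)$, so that $aa^\top+B^\top B=I_k$ and $|a|\le1$. Since $\mathcal S(\beta)\ne\mathcal S(\eta)$, we have $B\ne0$. Also $F(\eta)>0$, because $d\ge1$. If $a=0$, then $F(\beta)=0$. Otherwise Lemma A.1 and (2) give
$$F(\beta)<\mathcal C^2(aU|Y)=|a|F(\eta)\le F(\eta).$$

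(b) Suppose that $v_1,\dots,v_{j-1}$ lie in the CS and $j\le d$. Some feasible vector lies in the CS, so $F(v_j)>0$. Write $v_j=(a;b)$. Then $F(a;0)\ge F(v_j)>0$, so $a\ne0$. If $b\ne0$, the feasible vector $(a;0)/|a|$ has value $F(a;0)/|a|>F(v_j)$, a contradiction. Hence $v_j$ lies in the CS. ∎

**Proof of Proposition 2.2.** Use Example 3.1 with $\beta_1=(e_1,\dots,e_{d-1})$ and $\beta_2=(\beta_1,e_{d+1})$. For $t=(u,\tau)\in\mathbb R^{d-1}\times\mathbb R$, let
$$d\mu=\tfrac14|E\{g(V)e^{iu^\top V}\}|^2w_d(t)\,dt.$$
This measure is nonzero and does not depend on $\epsilon$. It is finite because $Eg(V)=0$ bounds the expectation in modulus by $\min(1,|u|E|V|)$. Next,
$$E\{h(X_d)e^{i\tau X_d}\}=e^{-\tau^2/2}-\epsilon\kappa(\tau),\qquad \kappa(\tau)=e^{-\tau^2/4}-e^{-\tau^2/2},$$
and $\kappa(\tau)>0$ for $\tau\ne0$. Applying (5) to $(V,0)$, $(V,X_{d+1})$ and $(V,X_d)$ gives
$$F(\beta_1)=\int d\mu,\qquad F(\beta_2)=\int e^{-\tau^2}d\mu,\qquad F(\eta)=\int(e^{-\tau^2/2}-\epsilon\kappa)^2d\mu .$$
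Thus $F(\beta_2)<F(\beta_1)$, and
$$F(\beta_2)-F(\eta)=2\epsilon\int e^{-\tau^2/2}\kappa\,d\mu-\epsilon^2\int\kappa^2d\mu>0$$
for small $\epsilon>0$. ∎

## Appendix B. Proof of Proposition 2.3

Put $\chi_0=1$ and $\chi_y=1\{Y=Y'=y\}$. Let $F_{n,y}(\beta)$ be the U-statistic with kernel $\chi_y|\beta^\top(\mathbf X-\mathbf X')|$. Then
$$F_n=\sum_{y=0}^H\hat c_yF_{n,y},\qquad F=\sum_{y=0}^Hc_yEF_{n,y}, \tag{7}$$
where $\hat c_0=(n-1)/n$, $c_0=1$, and $\hat c_y=-(n-1)/n_y$, $c_y=-1/q_y$ for $y\ge1$. The differences $\hat c_y-c_y$ tend to zero almost surely and are $O_p(n^{-1/2})$.

**Proof of Proposition 2.3.** A U-statistic with integrable kernel converges almost surely to its mean (Serfling, 1980, Chapter 5). Hence $F_n(\beta)\to F(\beta)$ almost surely for each $\beta$. By (3), $F_n$ is Lipschitz with constant $4n^{-1}\sum_k|\mathbf X_k|$, so almost surely the convergence is uniform on bounded sets.

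Since $\hat\Sigma\to I_p$, the sequence $\eta_n$ is eventually bounded and its limit points are normalized. For a normalized $\beta$, pass to the limit in
$$F_n(\eta_n)\ge F_n\{\beta(\beta^\top\hat\Sigma\beta)^{-1/2}\}.$$
This shows that every limit point maximizes $F$. If the CS is identified, each limit point of $\eta_nQ_n$ is $(O;0)$ with $O$ orthogonal and symmetric positive semidefinite, so $O=I_d$. In the model of Proposition 2.2, no basis of the CS is a maximizer. ∎

## Appendix C. Proof of Proposition 2.4

The first lemma controls the sampling error, and the second expands the population criterion.

**Lemma C.1.** *Let $R_n(h)$, $h\in\mathbb R^k$, be a U-statistic of order two with kernel $r(\cdot\,;h)$ and mean $R(h)$. Suppose that $r(\cdot\,;0)=0$, and that on $|h|\le\delta$ the kernel is Lipschitz in $h$ with a random constant $\ell_\delta$ satisfying $E\ell_\delta^2\to0$ as $\delta\to0$. Then, for every random $h_n=o_p(1)$,*
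$$R_n(h_n)-R(h_n)=o_p(|h_n|^2+n^{-1}).$$

**Proof.** Fix $\epsilon>0$ and a small $\delta>0$. All suprema are over the ball of radius $\delta$ unless stated otherwise. Let
$$T^\pm=\sup_h\{\pm(R_n-R)(h)-\epsilon|h|^2\}\ge0 .$$
With $m=\lfloor n/2\rfloor$, $R_n$ is an average, over permutations of the sample, of means $m^{-1}\sum_{i\le m}r_i$ of $m$ independent copies of the kernel (Hoeffding, 1963). Jensen's inequality and symmetrization give
$$ET^\pm\le E\sup_h\Big\{\frac1m\sum_i\sigma_i(r_i-r_i')(h)-\epsilon|h|^2\Big\}.$$
Here the $\sigma_i$ are independent random signs, and $r_i-r_i'$ has Lipschitz constant $\lambda_i=\ell_{\delta,i}+\ell_{\delta,i}'$.

Let $\xi\sim N(0,\frac\pi2I_k)$, so that $E|\xi^\top v|=|v|$. For a bounded function $g$ and a $\lambda$-Lipschitz function $\phi$,
$$\begin{aligned}E\sup_h\{g(h)+\sigma\phi(h)\}&=\tfrac12\sup_{h,\tilde h}\{g(h)+g(\tilde h)+\phi(h)-\phi(\tilde h)\}\\&\le\tfrac12E\sup_{h,\tilde h}\{g(h)+g(\tilde h)+\lambda|\xi^\top(h-\tilde h)|\}\\&=E\sup_h\{g(h)+\lambda\xi^\top h\}.\end{aligned}$$
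In the last step, symmetry in $h,\tilde h$ removes the absolute value, and $-\xi$ has the law of $\xi$. Apply this to each summand in turn, conditionally on everything else, with independent $\xi_i$. We obtain
$$ET^\pm\le E\sup_{h\in\mathbb R^k}\Big\{\frac1m\sum_i\lambda_i\xi_i^\top h-\epsilon|h|^2\Big\}=\frac1{4\epsilon}E\Big|\frac1m\sum_i\lambda_i\xi_i\Big|^2\le\frac{\pi k\,E\ell_\delta^2}{2\epsilon m}.$$
As $n/m\le3$, Markov's inequality gives
$$P\{|R_n-R|(h_n)>\epsilon(|h_n|^2+n^{-1})\}\le P(|h_n|>\delta)+3\pi k\,E\ell_\delta^2/\epsilon^2.$$
Let $n\to\infty$ and then $\delta\to0$. ∎

**Lemma C.2.** *Assume* (I) *and that $U$ has no atoms. Put $L(B)=F(I_d;0)-F(I_d;B)$. As $A,A_0\to I_d$ and $B\to0$,*
$$F(A;BA)-F(A_0;0)=\langle M,A-A_0\rangle+o(|A-A_0|)-\{1+o(1)\}L(B). \tag{8}$$
*If $K$ is finite, then $L(B)=\operatorname{tr}(BKB^\top)+o(|B|^2)$. If $d=1$ and $K=\infty$, then $L(B)/|B|^2\to\infty$.*

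**Proof.** By dominated convergence, $A\mapsto F(A;0)=E\{\omega|A^\top(U-U')|\}$ is continuously differentiable near $I_d$, with gradient $M$ at $I_d$. Substituting $u=At$ in (6) gives
$$F(A;0)-F(A;BA)=\int\Delta(u)\{1-|f_W(Bu)|^2\}\frac{w_d(A^{-1}u)}{|\det A|}\,du.$$
The last factor is $\{1+o(1)\}w_d(u)$ uniformly in $u$, which proves (8).

Since $W-W'$ has covariance $2I$, we can write
$$1-|f_W(v)|^2=E\{1-\cos v^\top(W-W')\}=|v|^2\theta(v),$$
where $0\le\theta\le1$ and $\theta(v)\to1$ as $v\to0$. Thus $L(B)=\int|Bu|^2\theta(Bu)\Delta(u)w_d(u)\,du$. The last two assertions follow from dominated convergence and Fatou's lemma, respectively. ∎

For finite $K$, taking $A_0=I_d$ and $A=(I_d+B^\top B)^{-1/2}$ gives, along normalized matrices,
$$F(A;BA)=F(\eta)-\tfrac12\operatorname{tr}(BJB^\top)+o(|B|^2). \tag{9}$$
If $p>d$, it follows that a nonsingular $J$ is positive definite when $\eta$ is a maximizer. If $p=d$, all terms involving $W$ or $B$ below are absent.

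**Proof of Proposition 2.4.**

*Step 1: linearization.* Let $D=\mathbf X-\mathbf X'$, so that $\eta^\top D\ne0$ almost surely. For $y=0,\dots,H$, apply Lemma C.1 to the kernel
$$\chi_y\{|(\eta+h)^\top D|-|\eta^\top D|-s(\eta^\top D)^\top h^\top D\},\qquad h\in\mathbb R^{p\times d}.$$
Its Lipschitz constant on $|h|\le\delta$ is at most $2|D|$. That constant tends to zero with $\delta$, because the norm is continuously differentiable away from zero. So the lemma applies, and the mean $R_y(h)$ of the kernel is $o(|h|)$. In particular, $(\hat c_y-c_y)R_y(h)=o_p(|h|^2+n^{-1})$ for random $h=o_p(1)$. Summing as in (7), we get for every such $h$
$$F_n(\eta+h)-F_n(\eta)=F(\eta+h)-F(\eta)+\langle G_n-G,h\rangle+o_p(|h|^2+n^{-1}). \tag{10}$$
Here $G_n=\nabla F_n(\eta)$ and $G=E\{\omega D\,s(U-U')^\top\}=(M;0)$, and $G_n\to G$ by the strong law.

The lower block $G_{n,2}$ of $G_n$ is a combination, with coefficients $\hat c_y$, of U-statistics with kernels $\chi_y(W-W')s(U-U')^\top$. These have mean zero by (I). A U-statistic of order two with centred square-integrable kernel equals $2n^{-1}\sum_iE(\text{kernel}\mid i\text{th observation})+o_p(n^{-1/2})$ (Serfling, 1980, Chapter 5). Also $\hat\Sigma_{21}=n^{-1}\sum_iW_iU_i^\top+O_p(n^{-1})$. Therefore $G_{n,2}=O_p(n^{-1/2})$ and
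$$S_n:=G_{n,2}-\hat\Sigma_{21}M=\frac1n\sum_iW_i\psi_i^\top+o_p(n^{-1/2})=O_p(n^{-1/2}). \tag{11}$$

*Step 2: solving the constraint.* For $B\in\mathbb R^{(p-d)\times d}$, set
$$A_B=\{(I_d;B)^\top\hat\Sigma(I_d;B)\}^{-1/2},\qquad \beta_n(B)=(A_B;BA_B).$$
Each $\beta_n(B)$ is feasible. With probability tending to one, the top block of $\eta_nQ_n$ is symmetric positive definite, by Proposition 2.3. The constraint then gives $\eta_nQ_n=\beta_n(\hat B)$ with $\hat B=o_p(1)$.

Let $B=o_p(1)$ be random, and put $\rho^2=|B|^2+n^{-1}$. We have $\hat\Sigma-I_p=O_p(n^{-1/2})$, and the map $T\mapsto T^{-1/2}$ is smooth near $I_d$ with derivative $-\frac12$ times the identity there. Hence
$$\begin{aligned}A_0&=I_d-\tfrac12(\hat\Sigma_{11}-I_d)+o_p(n^{-1/2}),\\ A_B-A_0&=-\tfrac12(B^\top B+B^\top\hat\Sigma_{21}+\hat\Sigma_{21}^\top B)+o_p(\rho^2)=O_p(\rho^2).\end{aligned} \tag{12}$$
Apply (10) at $\beta_n(B)$ and at $\beta_n(0)$, both within $O_p(\rho)$ of $\eta$, and subtract. The linear term is $\langle G_{n,2},B\rangle+o_p(\rho^2)$. Expanding the population term by (8) and (12) gives
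$$F_n(\beta_n(B))-F_n(\beta_n(0))=\langle S_n,B\rangle-\tfrac12\operatorname{tr}(BMB^\top)-\{1+o_p(1)\}L(B)+o_p(\rho^2). \tag{13}$$

*Step 3: completing the square.* If $K$ is finite, the right side of (13) is
$$\langle S_n,B\rangle-\tfrac12\operatorname{tr}(BJB^\top)+o_p(\rho^2).$$
Compare the maximizer $\hat B$ with $B^*=S_nJ^{-1}=O_p(n^{-1/2})$:
$$0\le F_n(\beta_n(\hat B))-F_n(\beta_n(B^*))=-\tfrac12|(\hat B-B^*)J^{1/2}|^2+o_p(|\hat B-B^*|^2+n^{-1}).$$
As $J$ is positive definite, $\hat B=S_nJ^{-1}+o_p(n^{-1/2})$.

If $d=1$ and $K=\infty$, the left side of (13) is nonnegative at $\hat B$, so $L(\hat B)=O_p(|\hat B|^2+n^{-1})$. Since $L(B)/|B|^2\to\infty$, this forces $\hat B=o_p(n^{-1/2})$. That is the same formula with $J^{-1}=0$.

Substituting $\hat B$, (11) and (12) into $\eta_nQ_n=(A_{\hat B};\hat BA_{\hat B})$ gives (4). The summands in (4) are i.i.d., centred and square integrable. Their two terms are uncorrelated by (I), and $\eta_0\eta_0^\top=\Sigma^{-1}-\eta\eta^\top$. The central limit theorem yields the normal limit with covariance $\mathbf V$. ∎
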